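# The Sample Complexity of Reweighted $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted $\ell_1$ minimization is a standard method for sparse regression. In experiments it needs fewer samples than plain $\ell_1$ minimization, and Candès, Wakin and Boyd (2008) left open the problem of quantifying this gain. We address it for noiseless Gaussian designs, with the same data used in every round. When the sparsity $s$ is small compared with the dimension $d$, recovery in a bounded number of rounds has a sharp threshold at $2\alpha_w\,s\log(d/s)$ samples. The constant $\alpha_w$ is explicit in the weight function and the distribution of the coefficients. For the original weights it is smaller than the $\ell_1$ constant $1$ unless all magnitudes are equal. For Gaussian coefficients it tends to about $0.214$ as the smoothing parameter vanishes. We prove that this limit is optimal in a broad class of adaptive reweighting rules. When $s$ is proportional to $d$, one reweighting strictly improves the Donoho–Tanner threshold for every coefficient distribution. Finally, a decreasing smoothing parameter recovers geometrically decaying targets from $O(s+\log d)$ samples.

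## 1 Introduction

Sparse models are often fitted in several rounds. A first $\ell_1$ fit suggests which variables matter, their penalties are lowered, and the model is fitted again. This procedure is known as reweighted $\ell_1$ minimization (Candès et al., 2008), local linear approximation (Zou and Li, 2008) and multi-stage convex relaxation (Zhang, 2010). Candès et al. (2008) observed that it recovers sparse vectors at sample sizes where the first round fails. They asked for results that quantify this improvement, for ways to set the smoothing parameter, and for a comparison between reweighting rules. We consider two questions: *How many samples does reweighted $\ell_1$ minimization need? And could a different reweighting rule need fewer?*

The sample complexity of a single convex program with a Gaussian design is well understood (Donoho and Tanner, 2009; Chandrasekaran et al., 2012; Amelunxen et al., 2014). This theory covers weighted $\ell_1$ norms, provided that the weights are independent of the design. In a reweighted method, however, the weights come from a failed fit to the same data. That fit typically has as many nonzero entries as there are samples, and its spurious entries are selected for their correlation with the residual.

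We first study the regime $s=o(d)$. We show that the irrelevant columns act together as a Euclidean penalty on the error of the relevant coordinates. The statement is uniform over the weights, so it allows them to depend on the design. Each round then reduces to a soft-thresholding of the target, and the algorithm follows a deterministic recursion. This gives a sharp threshold for every Lipschitz nonincreasing weight function and every distribution of magnitudes.

The second question needs a different argument, because a general rule may be discontinuous, use its whole history, and run for many rounds. We show that if such a rule finds many weak coordinates, then it finds all of some small set of them when the other weak columns are removed. A change of measure shows that this is unlikely. The resulting lower bound matches the threshold of the original algorithm in the limit of a small smoothing parameter. We also prove a strict gain when $s$ is proportional to $d$, and a nonasymptotic bound for a decreasing smoothing parameter.

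### 1.1 Related work

**Analyses of reweighted methods.** Needell (2009), Zhang (2010) and Fan et al. (2014) show that reweighting reduces the estimation error under noise. They assume restricted isometry or eigenvalue conditions of the kind under which the first round is already accurate. The closest work on sample size is that of Khajehnejad et al. (2015). They prove a strict improvement of the Donoho–Tanner threshold for a two-step algorithm with two weight levels, when the coefficient density has a nonzero derivative of some finite order at the origin. This excludes magnitudes bounded away from zero. Theorem 3 follows their two-step outline, applies to the original algorithm, and removes the condition on the density. Wang and Yin (2010) identified fast decay of the coefficients as favorable to iterative support detection. Kaushik et al. (2024) obtain exact asymptotics for reweighted least squares with a fresh batch in each round. We know of no earlier sharp threshold for reweighted $\ell_1$ minimization on a single data set.

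**Prior support information and Gaussian geometry.** If part of the support is given in advance, only the remaining coordinates cost a factor $\log d$ (Vaswani and Lu, 2010; Mansour and Saab, 2017). Here this information has to be produced by the algorithm. Our estimates use the comparison inequality of Gordon (1988). One of them is a form, with sharp constant, of the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010).

**Magnitude profiles and algorithmic barriers.** Ratios between the energy of the weak coefficients and the largest of them appear in sequential support detection (Fletcher et al., 2012). Truncated second moments also govern Bayesian message passing at sublinear sparsity (Takeuchi, 2025). For binary targets, Gamarnik and Zadik (2022) give evidence of a barrier at order $s\log d$ through the overlap gap property. Our lower bound uses an exchange argument of the type found in randomized linear programming (Clarkson, 1995; Gärtner and Welzl, 2001). It also uses the fact that a sparse trajectory does not depend on columns it never activates. Tropp and Gilbert (2007) use this fact to prove recovery, and Declèves et al. (2026) combine it with a union bound over subsets of the true support.

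## 2 A model of sparse recovery

### 2.1 Sparse regression and magnitude profile

We observe a matrix $X\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1)$ entries and the response $y=X\beta^\star$. The target $\beta^\star$ is independent of $X$. We write
$$S=\operatorname{supp}(\beta^\star),\qquad N=S^c,\qquad s=|S|\ge1,\qquad L=\log(d/s).$$
The norm $\|\cdot\|$ is Euclidean, scalar functions act on vectors coordinatewise, and $a/0=\infty$ for $a>0$. Asymptotic statements concern sequences of problems satisfying the following assumption. "With high probability" means with probability tending to one.

**Assumption 1 (Magnitude profile).** *The sparsity $s$ tends to infinity, and the empirical distribution of $(|\beta_i^\star|)_{i\in S}$ converges weakly to the law of a random variable $U$ with values in $(0,\infty)$.*

In the *sparse regime*, $d/s\to\infty$ and $n/(2sL)\to\alpha\in(0,\infty)$. In the *proportional regime*, $s/d\to\rho\in(0,1)$ and $n/d\to\nu\in(0,1)$.

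### 2.2 Basis pursuit

Our benchmark is basis pursuit, which minimizes $\|\beta\|_1$ subject to $X\beta=y$. Its thresholds are known (Donoho and Tanner, 2009; Amelunxen et al., 2014) and do not depend on $U$. In the sparse regime, it succeeds with high probability if $\alpha>1$ and fails if $\alpha<1$. In the proportional regime, the transition occurs at
$$\nu_1(\rho)=\min_{u\ge0}\Big\{\rho(1+u^2)+(1-\rho)\,\mathbb E(|Z|-u)_+^2\Big\},\qquad Z\sim\mathcal N(0,1).\tag{1}$$

## 3 Reweighted $\ell_1$ minimization

### 3.1 Weights and iterates

A weight function $w:[0,\infty)\to[0,1]$ is *admissible* if it is nonincreasing, $\ell$-Lipschitz for some $\ell$, and satisfies $w(0)=1$. Starting from $\beta^0=0$, the algorithm computes
$$\beta^{t+1}\in\operatorname*{argmin}_{\beta:\,X\beta=y}\ \sum_{j=1}^d w(|\beta_j^t|)\,|\beta_j|.\tag{2}$$
Any minimizer may be chosen. The first round is basis pursuit. The algorithm of Candès et al. (2008) corresponds to
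$$w_\varepsilon(b)=\frac{\varepsilon}{\varepsilon+b},\qquad \ell=1/\varepsilon,$$
where $\varepsilon>0$ is the smoothing parameter. The normalized derivatives of the SCAD and MCP penalties are also admissible.

### 3.2 Soft-thresholding and the limiting recursion

Set $\gamma=\sqrt{n/(2L)}$, so that $\gamma^2/s\to\alpha$ in the sparse regime.

**Proposition 1 (Geometry of the kernel).** *In the sparse regime, there is a deterministic sequence $\eta\to0$ such that, with high probability:*

- **(K1)** *every $h\in\ker X$ satisfies $\|h_N\|_1\ge(1-\eta)\gamma\|h\|$;*
- **(K2)** *for every $v\in\mathbb R^S$, there is $h\in\ker X$ with $h_S=v$ and $\|h_N\|_1\le(1+\eta)\gamma\|v\|$.*

Thus an error $v$ on the support can be absorbed by the irrelevant columns at an $\ell_1$ cost of about $\gamma\|v\|$, and no less. A round with weights $\omega$ therefore resembles the problem
$$\min_{b\in\mathbb R^S}\ \sum_{i\in S}\omega_i|b_i|+\gamma\|b-\beta_S^\star\|,$$
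whose solutions are soft-thresholdings of $\beta^\star$. Lemma 2 makes this precise.

To describe the resulting dynamics, define, for $\theta\ge0$ and a function $b:[0,\infty)\to[0,\infty)$,
$$G(\theta,b)=\mathbb E\min\{U/\theta,\ w(b(U))\}^2.$$
This quantity is nonincreasing in $\theta$ and in $b$. It is continuous in $\theta$ and tends to zero as $\theta\to\infty$. The limiting recursion starts from $b_0=0$ and reads
$$\theta_t=\min\{\theta\ge0:\ G(\theta,b_{t-1})\le\alpha\},\qquad b_t(a)=\big(a-\theta_t\,w(b_{t-1}(a))\big)_+.\tag{3}$$
Here $b_t(a)$ is the estimate, in round $t$, of a coefficient of magnitude $a$.

For $\theta>0$, let $\bar b_\theta(a)$ be the least fixed point of the continuous nondecreasing map $b\mapsto(a-\theta w(b))_+$ on $[0,a]$. We define
$$\Psi_w(\theta)=G(\theta,\bar b_\theta),\qquad \alpha_w=\sup_{\theta>0}\Psi_w(\theta).$$
We have $\bar b_\theta(a)=0$ for $a\le\theta$. For $w_\varepsilon$ and $a>\theta$, the fixed point is the positive root of a quadratic equation, which gives
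$$\alpha_{w_\varepsilon}=\sup_{\theta>0}\ \mathbb E\left[\frac{U^2}{\theta^2}\mathbf 1_{U\le\theta}+\left(\frac{2\varepsilon}{U+\varepsilon+\sqrt{(U+\varepsilon)^2-4\varepsilon\theta}}\right)^{2}\mathbf 1_{U>\theta}\right].$$

## 4 Statistical guarantees for reweighting

### 4.1 The sharp threshold in the sparse regime

**Theorem 1 (Sharp threshold).** *Consider the sparse regime and an admissible $w$.*

1. *If $\alpha>\alpha_w$, there is $T$, depending only on $\alpha$, $w$ and the law of $U$, such that with high probability $\beta^t=\beta^\star$ for all $t\ge T$.*
2. *If $\alpha<\alpha_w$, then $\inf_t\theta_t>0$ and, for every fixed $t\ge1$,*
$$\|\beta^t-\beta^\star\|^2/s\longrightarrow\alpha\theta_t^2\quad\text{in probability}.$$
3. *If $\alpha<\alpha_w$ and $3\ell\theta_1<1$, there is $c>0$ such that with high probability $\|\beta^t-\beta^\star\|^2\ge cs$ for all $t\ge1$ simultaneously.*

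*Proof sketch.* By Proposition 1, each round is an approximate soft-thresholding as long as the weights on $N$ are close to one. The approximation also shows that the new iterate is small on $N$, so the argument can be repeated. The recursion (3) is monotone. It either reaches $\theta_t=0$ or stalls at a level where $\Psi_w$ equals $\alpha$. See Appendices B and C.

The best constant obtainable by tuning $w$ is
$$\alpha_0=\sup_{\theta>0}\frac{\mathbb E[U^2\mathbf 1_{U\le\theta}]}{\theta^2}.$$

**Corollary 1 (Size of the gain).** *Every admissible $w$ satisfies $\alpha_0\le\alpha_w\le1$. If $w(b)<1$ for all $b>0$, then $\alpha_w<1$ if and only if $U$ is not constant. Moreover, $\alpha_{w_\varepsilon}\to\alpha_0$ as $\varepsilon\to0$.*

For every $\varepsilon$, the original algorithm therefore saves a constant fraction of the samples as soon as the magnitudes vary. The quantity $\alpha_0$ measures its hardest stage. At level $\theta$, the coefficients above $\theta$ have been found, and those below $\theta$ act as noise that hides the next ones.

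### 4.2 Optimality among reweighting rules

An *adaptive reweighting scheme* solves a weighted $\ell_1$ problem under the constraint $X\beta=y$ in each round. The weight $\omega_j\in[0,\infty)$ may be any measurable function of:

- the round, the index $j$, the column $X_j$ and the response $y$;
- all earlier iterates and the columns in their supports;
- an independent random seed.

Ties are broken by minimizing $(|\beta_1|,\dots,|\beta_d|)$ lexicographically. This class contains (2) with any schedule for $\varepsilon$ computed from the iterates. It also contains the rules of Wang and Yin (2010) and Khajehnejad et al. (2015), and the nonseparable rule of Wipf and Nagarajan (2010). A scheme may know the nonzero values of $\beta^\star$, but not their positions.

**Theorem 2 (Lower bound for all schemes).** *Consider the sparse regime, with the nonzero entries of $\beta^\star$ placed at uniformly random positions. Let $\tau\in[0,1)$ and $1\le T\le(d/s)^{\tau+o(1)}$. If*
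$$\alpha<(1-\tau)\,\alpha_0,$$
*there is $c>0$ such that, for any adaptive reweighting scheme, with high probability at least $cs$ coordinates of $S$ are zero in all of $\beta^1,\dots,\beta^T$.*

With $(d/s)^{o(1)}$ rounds, the optimal sample complexity of reweighting is thus $2\alpha_0\,s\log(d/s)$ to first order. The original weights approach it as $\varepsilon\to0$. For coefficients of equal magnitude, no scheme with this many rounds improves on basis pursuit to first order.

*Proof sketch.* Call a true coordinate weak if its magnitude is at most a level $\theta$ that nearly attains $\alpha_0$. Forbid the weak columns and release them one at a time, forbidding again those that are no longer used. The number in use grows by at most one at each step. If the scheme uses many weak columns, there is therefore a small set $A$ that is used entirely when the other weak columns are forbidden. The forbidden columns then act as independent noise, and the data carry too little information to locate $A$. See Appendix D.

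### 4.3 Recovery beyond the Donoho–Tanner threshold

In the proportional regime, even coefficients of equal magnitude benefit from reweighting.

**Theorem 3 (Strict gain for every profile).** *Let $\rho\in(0,1)$, and let $w$ be admissible with $\mathbb E\,w(U)^2<1$. There is $\nu'<\nu_1(\rho)$ such that, in the proportional regime with $\nu>\nu'$, with high probability $\beta^t=\beta^\star$ for all $t\ge2$.*

The condition holds for $w_\varepsilon$, whatever $\varepsilon$ and $U$. Slightly below its threshold, basis pursuit is no longer exact but its error is small. The weights it produces are close to those computed from the target, and these succeed with a margin. There is no conflict with Theorem 2, since the relative gain may vanish as $\rho\to0$. The proof is in Appendix E.

### 4.4 Recovery with a decreasing smoothing parameter

The finite-sample counterpart of $\alpha_0s$ is the *effective sparsity*
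$$s_{\rm eff}=\max_{\theta>0}\ \frac1{\theta^2}\sum_{i:\,|\beta_i^\star|\le\theta}(\beta_i^\star)^2\ \in[1,s].$$
Decreasing $\varepsilon$ is a familiar device in reweighted least squares (Chartrand and Yin, 2008; Daubechies et al., 2010). Here it confines the logarithmic cost to $s_{\rm eff}$ coordinates. Write $\beta_{\min}=\min_{i\in S}|\beta_i^\star|$.

**Theorem 4 (Nonasymptotic recovery).** *Let $\delta\in(0,1)$ and $\varepsilon_0\ge\|\beta^\star\|_\infty$. Compute $\beta^{t+1}$ by (2) with $w=w_{\varepsilon_t}$ and $\varepsilon_t=2^{-t}\varepsilon_0$. There is a universal constant $C$ such that, if*
$$n\ge C\big(s+s_{\rm eff}\log(d/s)+\log(2/\delta)\big),$$
*then with probability at least $1-\delta$, $\beta^t=\beta^\star$ for all $t>1+\log_2(\varepsilon_0/\beta_{\min})$.*

If the magnitudes decay geometrically with a fixed ratio, then $s_{\rm eff}=O(1)$ and $O(s+\log d)$ samples suffice. The gain over basis pursuit can thus be unbounded. The proof is in Appendix F.

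### 4.5 Comparison with basis pursuit

Table 1 evaluates $\alpha_0$ for common profiles. For Gaussian coefficients and small $\varepsilon$, reweighting divides the sample size by about $4.7$.

| Coefficients | Basis pursuit | Optimal reweighting ($\alpha_0$) |
|---|---|---|
| $\pm1$ | $1$ | $1$ |
| Uniform on $[-1,1]$ | $1$ | $1/3$ |
| Gaussian | $1$ | $\approx0.214$ |
| Laplace | $1$ | $\approx0.170$ |
| Log-uniform magnitudes on $[1,K]$ | $1$ | $(1-K^{-2})/(2\log K)$ |

*Table 1: Recovery thresholds in the sparse regime, in units of $2s\log(d/s)$.*

## 5 Conclusion

We determined the first-order sample complexity of reweighted $\ell_1$ minimization with boundedly many rounds, for Gaussian designs with $s=o(d)$. The gain over basis pursuit is governed by the spread of the coefficient magnitudes. The original weights, with a small smoothing parameter, come arbitrarily close to the best gain available to adaptive reweighting.

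**Limitations and extensions.** The observations are noiseless and the design is isotropic Gaussian. In the proportional regime we prove a strict gain but do not locate the new threshold. When $3\ell\theta_1\ge1$ and $\alpha_0<\alpha<\alpha_w$, we prove failure for every fixed number of rounds, but not for a number that grows with the dimension. Finally, the limit $\varepsilon\to0$ in Corollary 1 is taken after the dimensions tend to infinity.

# Appendix

Changing the signs of columns preserves the law of $X$. Except in Appendix D, we therefore assume that $\beta^\star\ge0$.

## A Gaussian Preliminaries

We use Gordon's inequality in the form given by Thrampoulidis et al. (2015). Let $\mathcal A\subset\mathbb R^k$ and $\mathcal B\subset\mathbb R^l$ be compact. Let $M\in\mathbb R^{k\times l}$, $g\in\mathbb R^k$ and $g'\in\mathbb R^l$ have independent standard Gaussian entries. Then, for every $c\in\mathbb R$,
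$$\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}a^\top Mb<c\Big)\le2\,\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\big\{\|b\|\langle g,a\rangle+\|a\|\langle g',b\rangle\big\}\le c\Big).\tag{4}$$
Take for $\mathcal B$ the unit sphere of $\mathbb R^n$, let $c\downarrow0$, and replace $g$ by $-g$. For every compact subset $\mathcal K$ of the unit sphere of $\mathbb R^d$, this gives
$$\mathbb P(\mathcal K\cap\ker X\ne\emptyset)\le2\,\mathbb P\Big(\|g'\|\le\max_{h\in\mathcal K}\langle g,h\rangle\Big),\qquad g\in\mathbb R^d,\ g'\in\mathbb R^n.\tag{5}$$

**Lemma 1 (Mass outside the support).** *Let $\Gamma\ge0$. With probability at least*
$$1-2\exp\Big(-\tfrac14\big(\sqrt{n-1}-\sqrt{2s}-\Gamma\sqrt{2L}\big)_+^2\Big),$$
*every $h\in\ker X$ satisfies $\|h_N\|_1\ge\Gamma\|h\|$.*

*Proof.* Let $u=\sqrt{2L}$ and $\mathcal K=\{h:\|h\|=1,\ \|h_N\|_1\le\Gamma\}$. For $h\in\mathcal K$,
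$$\langle g,h\rangle\le u\Gamma+Y,\qquad Y=\big\|\big(g_S,\ (|g_N|-u)_+\big)\big\|.$$
If $\varphi$ is the standard Gaussian density, then
$$\mathbb E(|Z|-u)_+^2=2\int_0^\infty x^2\varphi(x+u)\,dx\le e^{-u^2/2}=s/d.$$
Hence $\mathbb EY\le\sqrt{2s}$. The variable $\|g'\|-Y$ is a $\sqrt2$-Lipschitz function of $(g,g')$, with mean at least $\sqrt{n-1}-\sqrt{2s}$. Gaussian concentration and (5) give the claim. ∎

*Proof of Proposition 1.* It suffices to treat each fixed $\eta\in(0,1)$, since $\eta$ can then be sent to zero slowly. As $s=o(n)$, Lemma 1 with $\Gamma=(1-\eta)\gamma$ gives (K1).

For (K2), choose $n$ disjoint blocks $B_1,\dots,B_n\subset N$, each of size $k=\lfloor(d-s)/n\rfloor$. Note that $\log k=(1+o(1))L$. Let $\mathcal B$ be the set of $z\in\mathbb R^N$ supported on these blocks with $\|z_{B_i}\|_1\le1/n$ for all $i$. Such vectors satisfy $\|z\|_1\le1$ and $\|z\|\le n^{-1/2}$.

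Apply (4) with $M=X_N$ and $\mathcal A$ the unit sphere of $\mathbb R^n$. The min–max on the right is at least
$$\frac1n\sum_{i=1}^n\max_{j\in B_i}|g'_j|-\frac{\|g\|}{\sqrt n}=(1-o_{\mathbb P}(1))\sqrt{2L},$$
because each maximum has mean $(1+o(1))\sqrt{2\log k}$ and variance at most one. Therefore
$$\min_{\|p\|=1}\|X_N^\top p\|_\infty\ge(1-o_{\mathbb P}(1))\sqrt{2L}.$$
By linear programming duality, for all $v$ simultaneously,
$$\min\{\|z\|_1:X_Nz=-X_Sv\}=\max\{\langle p,X_Sv\rangle:\|X_N^\top p\|_\infty\le1\}\le(1+o_{\mathbb P}(1))\frac{\|X_Sv\|}{\sqrt{2L}}.$$
Finally, $\|X_S\|_{\rm op}\le\sqrt n+2\sqrt s=(1+o(1))\sqrt n$ with probability at least $1-e^{-s/2}$, by the standard bound on Gaussian matrices. ∎

## B The Limiting Recursion

### B.1 A single round

The next lemma is deterministic, so its weights may depend on $X$ in any way.

**Lemma 2 (Approximate soft-thresholding).** *Assume (K1) and (K2) with $\eta\le1$. Let $\omega\in[0,1]^d$, and let $\beta^\star+h$ minimize $\sum_j\omega_j|\beta_j|$ subject to $X\beta=y$. Set*
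$$\theta=\frac{\|h\|}\gamma,\qquad \xi=\frac{\|\mathbf 1-\omega_N\|}\gamma,\qquad r=2\xi+4\sqrt\eta.$$
*Define $q_i=\min\{\beta_i^\star/\theta,\omega_i\}$ for $i\in S$, and $q_N=0$. Then*
$$\|h+\theta q\|\le r\gamma\theta,\qquad \|q\|\le(1+r)\gamma.$$
*If $h\ne0$, then also $\|q\|\ge(1-r)\gamma$.*

Note that $\beta^\star-\theta q=(\beta^\star-\theta\omega)_+$.

*Proof.* Let $P(x)=\sum_{i\in S}\omega_i|\beta_i^\star+x_i|$. Optimality, (K2) and $\omega_N\le1$ give, for every $v$ supported on $S$,
$$P(h)+\sum_{j\in N}\omega_j|h_j|\le P(v)+(1+\eta)\gamma\|v\|.\tag{6}$$
If $h=0$, then $q_S=\omega_S$. Take $v=-\lambda q$ with $0<\lambda\le\beta_{\min}$. Then $P(v)=P(0)-\lambda\|q\|^2$, and (6) gives $\|q\|\le(1+\eta)\gamma\le(1+r)\gamma$.

Suppose that $h\ne0$, and take $v=-\theta q$. This vector minimizes the $(1/\theta)$-strongly convex function $P(x)+\|x\|^2/(2\theta)$ on $\mathbb R^d$. Hence
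$$\frac{\|h-v\|^2}{2\theta}\le P(h)-P(v)+\frac{\|h\|^2-\|v\|^2}{2\theta}.$$
By (K1), Cauchy–Schwarz and $\|h_N\|\le\|h-v\|$,
$$\sum_{j\in N}\omega_j|h_j|\ge(1-\eta)\gamma\|h\|-\xi\gamma\|h-v\|.$$
Since $\gamma=\|h\|/\theta$, we also have
$$\gamma(\|v\|-\|h\|)+\frac{\|h\|^2-\|v\|^2}{2\theta}=-\frac{(\|h\|-\|v\|)^2}{2\theta}\le0.$$
Combining these three displays with (6) yields
$$\frac{\|h-v\|^2}{2\theta}\le\eta\gamma(\|h\|+\|v\|)+\xi\gamma\|h-v\|.$$
The ratio $x=\|h-v\|/\|h\|$ therefore satisfies $x^2\le4\eta+2(\eta+\xi)x$. It follows that $x\le2\sqrt\eta+2(\eta+\xi)\le r$, which is the first claim. The bounds on $\|q\|$ follow from the triangle inequality and $\|h\|=\gamma\theta$. ∎

### B.2 Passing to the limit

In the rest of Appendix B and in Appendix C, we fix an arbitrary sequence of realizations satisfying (K1) and (K2) with $\eta\to0$, together with any choice of minimizers. A limit that holds for all such sequences holds uniformly on the events of Proposition 1, and hence in probability.

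**Lemma 3 (Subsequential limits).** *Fix $T$. Every subsequence has a further subsequence along which, for each $1\le t\le T$, the ratio $\|\beta^t-\beta^\star\|/\gamma$ converges to some $\vartheta_t\in[0,\infty)$. Set $\tilde b_0=0$ and $\tilde b_t(a)=(a-\vartheta_tw(\tilde b_{t-1}(a)))_+$. Along this subsequence,*
$$\|\beta^t-\tilde b_t(\beta^\star)\|=o(\sqrt s),\qquad G(\vartheta_t,\tilde b_{t-1})\le\alpha.$$
*The inequality is an equality if $\beta^t\ne\beta^\star$ infinitely often along the subsequence, and in particular if $\vartheta_t>0$.*

*Proof.* We use induction on $t$. The approximation is exact for $t=0$. Apply Lemma 2 with $\omega=w(|\beta^{t-1}|)$. Since $w$ is Lipschitz,
$$\|\omega-w(\tilde b_{t-1}(\beta^\star))\|=o(\sqrt s).$$
As $\tilde b_{t-1}(0)=0$, this gives $\xi\to0$ and $r\to0$.

The ratio $\theta=\|\beta^t-\beta^\star\|/\gamma$ is bounded. Otherwise Assumption 1 would give $\|q\|^2/s\to0$ along a subsequence on which $\theta\to\infty$, contradicting $\|q\|\ge(1-r)\gamma$. We may thus assume that $\theta\to\vartheta_t$.

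The functions $a\mapsto\min\{a/\theta,w(\tilde b_{t-1}(a))\}$ are continuous on $(0,\infty)$ and bounded by one. They converge uniformly on compact subsets of $(0,\infty)$ to the same function with $\vartheta_t$ in place of $\theta$, also when $\vartheta_t=0$. Assumption 1 then gives
$$\|q\|^2/s\to G(\vartheta_t,\tilde b_{t-1}),\qquad \|\beta^\star-\theta q-\tilde b_t(\beta^\star)\|=o(\sqrt s).$$
All claims now follow from Lemma 2 and $\gamma^2/s\to\alpha$. ∎

### B.3 Behavior of the recursion

Since $a-\theta\le\bar b_\theta(a)\le a$, dominated convergence gives
$$\mathbb E\,w(U)^2=\lim_{\theta\downarrow0}\Psi_w(\theta)\le\alpha_w.\tag{7}$$

**Lemma 4 (Dichotomy).** *If $\alpha>\alpha_w$, then $\theta_T=0$ for some $T$. If $\alpha<\Psi_w(\theta_*)$ for some $\theta_*>0$, then for all $t\ge1$ we have $\theta_t>\theta_*$, and $\theta_t$ is the only solution of $G(\theta,b_{t-1})=\alpha$.*

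*Proof.* We have $b_1\ge b_0$. If $b_t\ge b_{t-1}$, then $\theta_{t+1}\le\theta_t$ and $b_{t+1}\ge b_t$. Hence $\theta_t\downarrow\theta_\infty$ and $b_t\uparrow b_\infty$ pointwise.

Suppose that $\theta_t>0$ for all $t$, so that $G(\theta_t,b_{t-1})=\alpha$. If $\theta_\infty>0$, induction gives $b_t\le\bar b_{\theta_\infty}$. The limit $b_\infty(a)$ is a fixed point at level $\theta_\infty$, so it is the least one, and $\alpha=\Psi_w(\theta_\infty)$. If $\theta_\infty=0$, then $b_\infty(a)=a$ and $\alpha=\mathbb E\,w(U)^2$. In both cases $\alpha\le\alpha_w$. This proves the first claim.

For the second, suppose that $b_{t-1}\le\bar b_{\theta_*}$, as is true for $t=1$. Then $G(\theta_*,b_{t-1})\ge\Psi_w(\theta_*)>\alpha$. Thus $\theta_t>\theta_*$ and $b_t\le\bar b_{\theta_*}$, which continues the induction. Finally, $G(\theta_t,b_{t-1})=\alpha<G(0,b_{t-1})$ implies that $U/\theta_t<w(b_{t-1}(U))$ with positive probability. Hence $G(\theta,b_{t-1})<\alpha$ for $\theta>\theta_t$. ∎

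## C Proof of the Sharp Threshold

### C.1 Proof of Theorem 1

**Recovery above the threshold.** Choose $\alpha'\in(\alpha_w,\alpha)$, and let $(\theta_t',b_t')$ be the recursion (3) with parameter $\alpha'$. By Lemma 4, $\theta_T'=0$ for some $T$. Suppose that $\beta^T\ne\beta^\star$ along a subsequence, and apply Lemma 3 to it.

We show by induction that $\tilde b_t\ge b_t'$. If this holds at $t-1$, then
$$G(\theta,\tilde b_{t-1})\le\alpha'<\alpha\qquad\text{for all }\theta\ge\theta_t'.\tag{8}$$
Either $\vartheta_t=0$ or $G(\vartheta_t,\tilde b_{t-1})=\alpha$. In both cases $\vartheta_t\le\theta_t'$, and so $\tilde b_t\ge b_t'$. At $t=T$, (8) holds for every $\theta\ge0$. This contradicts the equality in Lemma 3. Hence $\beta^T=\beta^\star$ for all large problems.

If $\beta^t=\beta^\star$ and $\beta^{t+1}\ne\beta^\star$, then Lemma 2 with $\xi=0$ gives
$$\|w(\beta_S^\star)\|\ge\|q\|\ge(1-4\sqrt\eta)\gamma.$$
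The outer inequality does not involve $t$. By (7), it fails for all large problems. The iterates therefore stay at $\beta^\star$.

**Failure below the threshold.** Choose $\theta_*>0$ with $\Psi_w(\theta_*)>\alpha$. Lemma 4 gives $\theta_t>\theta_*$ for all $t$. Consider any limit from Lemma 3, and suppose that $\tilde b_{t-1}=b_{t-1}$. Since $G(\vartheta_t,b_{t-1})\le\alpha$, we have $\vartheta_t\ge\theta_t>0$. Equality therefore holds in Lemma 3, and Lemma 4 gives $\vartheta_t=\theta_t$ and $\tilde b_t=b_t$. All subsequential limits agree, so $\|\beta^t-\beta^\star\|^2/s\to\alpha\theta_t^2$.

**Failure in all rounds.** Keep $\theta_*$ as above, and choose $\bar\theta>\theta_1$ with $3\ell\bar\theta<1$. Then $\theta_*<\bar\theta$ and $G(\bar\theta,b_0)<\alpha$. Since $\ell\theta_*<1$, the map defining $\bar b_{\theta_*}(a)$ is a contraction, so $\bar b_{\theta_*}$ is continuous. Set
$$z=\bar b_{\theta_*}(\beta^\star),\qquad e_t=\|(|\beta^t|-z)_+\|/\gamma,$$
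so that $e_0=0$. Apply Lemma 2 with $\omega=w(|\beta^t|)$. Since $w$ is nonincreasing and Lipschitz, $\|(w(z)-\omega)_+\|\le\ell e_t\gamma$. As $z_N=0$, this gives $r\le2\ell e_t+4\sqrt\eta$.

There is a constant $e_*>0$ such that, for all large problems and all $t$, the bound $e_t\le e_*$ implies $\theta_*<\theta<\bar\theta$. Indeed, Lemma 2 rules out both alternatives when $e_t$ and $\eta$ are small:

- If $\theta\le\theta_*$, then $\|q\|/\gamma\ge\sqrt{\Psi_w(\theta_*)/\alpha}-\ell e_t-o(1)>1+r$.
- If $\theta\ge\bar\theta$, then $\|q\|/\gamma\le\sqrt{G(\bar\theta,b_0)/\alpha}+o(1)<1-r$.

The $o(1)$ terms do not depend on $t$. When $\theta_*<\theta<\bar\theta$, we have
$$(\beta^\star-\theta\omega)_+\le(\beta^\star-\theta_*\omega)_+\le z+\theta_*(w(z)-\omega)_+.$$
Together with Lemma 2, this gives
$$e_{t+1}\le\theta_*\ell e_t+\bar\theta r\le3\ell\bar\theta\,e_t+4\bar\theta\sqrt\eta.$$
For large problems, induction gives $e_t\le4\bar\theta\sqrt\eta/(1-3\ell\bar\theta)\le e_*$ for all $t$. Hence $\|\beta^t-\beta^\star\|>\gamma\theta_*$ for all $t\ge1$. ∎

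### C.2 Proof of Corollary 1

The integrand of $\Psi_w(\theta)$ is at most one, and it equals $U^2/\theta^2$ when $U\le\theta$. Thus $\alpha_0\le\alpha_w\le1$. If $U$ is constant, then $\alpha_0=1$.

Since $\bar b_\theta(a)\ge(a-\theta)_+$,
$$\Psi_w(\theta)\le\mathbb E\min\{U/\theta,\ w((U-\theta)_+)\}^2.\tag{9}$$
The right side is continuous on $[0,\infty)$ and vanishes at infinity, so it attains its supremum. If $w<1$ on $(0,\infty)$, its integrand equals one only when $U=\theta$. The supremum is then less than one unless $U$ is constant.

Finally, fix $\kappa>0$ and split (9) according to whether $U\le(1+\kappa)\theta$. This gives
$$\alpha_{w_\varepsilon}\le(1+\kappa)^2\alpha_0+\mathbb E\,w_\varepsilon\Big(\frac{\kappa U}{1+\kappa}\Big)^2.$$
Let $\varepsilon\to0$ and then $\kappa\to0$. ∎

## D Proof of the Lower Bound for All Schemes

We condition on the random seed throughout. For weights $\omega$, define the cost vector
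$$c(\beta)=\Big(\sum_j\omega_j|\beta_j|,\ |\beta_1|,\dots,|\beta_d|\Big).$$
A round minimizes $c$ in the lexicographic order $\prec$. We will also force some coordinates of $S$ to vanish. Since $d-s\ge n$ for large problems, the constraints remain feasible almost surely.

A minimizer exists, because we successively minimize nonnegative convex piecewise linear functions over polyhedra. It is unique: two distinct minimizers would differ only in signs, and their midpoint would be better. The columns in its support are linearly independent. Otherwise $c$ would be locally affine and nonconstant along a feasible line through the minimizer. Each iterate therefore has at most $n$ nonzero entries.

### D.1 An exchange argument

Fix $R\subseteq S$. For $A\subseteq R$, let $\operatorname{run}(A)$ be the first $T$ iterates of the scheme under the additional constraints $\beta_j=0$ for $j\in R\setminus A$. The response $y$ is unchanged. Thus $\operatorname{run}(R)$ is the actual run, and $\operatorname{run}(A)$ depends on the columns in $R\setminus A$ only through $y$.

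Let $V(A)\subseteq A$ be the set of coordinates of $R$ that are nonzero in some iterate of $\operatorname{run}(A)$. Removing unused columns changes no round, so
$$\operatorname{run}(V(A))=\operatorname{run}(A),\qquad V(V(A))=V(A).$$

**Lemma 5 (A fully used set of prescribed size).** *Almost surely, for every $m\ge1$ with $|V(R)|\ge m$, there is $A\subseteq R$ with $|A|=m$ and $V(A)=A$.*

*Proof.* For $A\subsetneq R$, the response has a density conditionally on the columns outside $R\setminus A$. Almost surely, it lies in the span of no $n-1$ of these columns. Every iterate of $\operatorname{run}(A)$ then has exactly $n$ nonzero entries.

Suppose that there is no set as in the statement. Consider the sets $A$ with $V(A)=A$ and $|A|<m$, which include the empty set. Choose one for which the concatenation of the $T$ cost vectors of $\operatorname{run}(A)$ is lexicographically smallest.

Since $|V(A)|<|V(R)|$, the runs of $A$ and $R$ differ. Let $t$ be the first round where they do, and let $\beta$ and $\beta'$ be their respective iterates. They use the same weights in this round, so $c(\beta')\prec c(\beta)$.

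Let $B=\operatorname{supp}(\beta)$, so that $X_B$ is invertible. For $j\notin B$, let $z^j$ be the vector of $\ker X$ supported on $B\cup\{j\}$ with $z_j^j=1$. Then $\beta'-\beta=\sum_{j\notin B}\beta_j'z^j$. For small $\lambda>0$, no sign on $B$ changes, and therefore
$$c\big(\beta+\lambda(\beta'-\beta)\big)-c(\beta)=\sum_{j\notin B}\big[c(\beta+\lambda\beta_j'z^j)-c(\beta)\big].$$
By convexity, the left side is componentwise at most $\lambda(c(\beta')-c(\beta))$, so it is lexicographically negative. Hence so is some term on the right. Its index $j$ lies in $R\setminus A$, by the optimality of $\beta$.

Before round $t$, the iterates of $\operatorname{run}(R)$ are feasible for $A$, so $\operatorname{run}(A\cup\{j\})$ agrees with both runs. In round $t$ its cost is strictly smaller than $c(\beta)$. The set $A'=V(A\cup\{j\})$ has the same run, and it satisfies $V(A')=A'$ and $|A'|\le m$. By our supposition, $|A'|<m$. This contradicts the choice of $A$. ∎

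### D.2 Proof of Theorem 2

Write $\beta^\star_{\pi(i)}=a_i$ for $i\in[s]$, where the values $a_i$ are deterministic and $\pi:[s]\to[d]$ is a uniformly random injection. Choose $\alpha_1\in(0,\alpha_0)$ and $\kappa\in(0,1)$ such that
$$\frac{\alpha}{(1-\kappa)\alpha_1}<\frac{1-\tau}{1+\kappa}.\tag{10}$$
By right-continuity, there is a level $\theta$ that is not an atom of $U$ and satisfies $\mathbb E[U^2\mathbf 1_{U\le\theta}]>\alpha_1\theta^2$. Set
$$R_0=\{i:|a_i|\le\theta\},\qquad R=\pi(R_0),\qquad m=\lfloor\kappa\alpha_1s\rfloor.$$
For large problems, $\|a_{R_0}\|^2\ge\alpha_1s\theta^2$, and hence $|R|\ge\alpha_1s$.

Fix $A_0\subset R_0$ of size $m$. Let $A=\pi(A_0)$ and $F=R\setminus A$, and let $E$ be the event $V(A)=A$. With $\zeta=X_R\beta_R^\star/\|a_{R_0}\|$, we have
$$y=X_{S\setminus R}\beta^\star_{S\setminus R}+\|a_{R_0}\|\,\zeta.$$
Thus $E$ is determined by $(\pi,X_{F^c},\zeta)$. Let $\mathbb P$ be the true law of this triple. Let $\mathbb Q$ be the law under which $\zeta$ is replaced by an independent standard Gaussian vector.

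**Probability under $\mathbb Q$.** Condition on the restriction of $\pi$ to $[s]\setminus A_0$, on $X_{F^c}$ and on $\zeta$. This determines the run in which $F$ is forbidden, and that run uses at most $nT$ columns. Under $\mathbb Q$, the set $A$ is still uniform among the $m$-subsets of the remaining $d-s+m$ positions. Hence
$$\mathbb Q(E)\le\binom{nT}{m}\Big/\binom{d-s+m}{m}\le\Big(\frac{nT}{d-s}\Big)^m.$$

**Change of measure.** Let $\chi=X_A\beta_A^\star/\|a_{A_0}\|$, which is a standard Gaussian vector, and let
$$\varrho=\frac{\|a_{A_0}\|}{\|a_{R_0}\|},\qquad\text{so that}\qquad \varrho^2\le\frac{m}{\alpha_1s}\le\kappa.$$
Under $\mathbb P$, the conditional law of $\zeta$ given $(\pi,X_{F^c})$ is $\mathcal N(\varrho\chi,(1-\varrho^2)I_n)$. The likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ is therefore that of $n$ standard Gaussian pairs with correlation $\varrho$ against $n$ independent pairs. A Gaussian integral gives
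$$\mathbb E_{\mathbb Q}\Lambda^{1+\kappa}=(1-\varrho^2)^{-\kappa n/2}(1-\kappa^2\varrho^2)^{-n/2}\le\exp\Big(\frac{n\kappa(1+\kappa)\varrho^2}{2(1-\kappa)}\Big).$$
By Hölder's inequality,
$$\mathbb P(E)\le\big(\mathbb E_{\mathbb Q}\Lambda^{1+\kappa}\big)^{1/(1+\kappa)}\,\mathbb Q(E)^{\kappa/(1+\kappa)}.$$
Since $\log\frac{d-s}{nT}\ge(1-\tau-o(1))L$, we obtain
$$\log\mathbb P(E)\le\kappa mL\Big(\frac{\alpha}{(1-\kappa)\alpha_1}-\frac{1-\tau}{1+\kappa}+o(1)\Big).$$

**Union bound.** By (10), $\mathbb P(E)\le e^{-c'sL}$ for some $c'>0$ and all large problems, uniformly in $A_0$ and in the scheme. There are at most $2^s$ sets $A_0$, and $L\to\infty$. With high probability, none of these events occurs. Lemma 5 then gives $|V(R)|<m$. At least $(1-\kappa)\alpha_1s$ coordinates of $R$ are thus zero in every iterate. ∎

## E Proof of Recovery beyond the Donoho–Tanner Threshold

Write $\nu_1=\nu_1(\rho)$, and let $u$ attain the minimum in (1). The derivative of that objective at zero is negative, so $u>0$. Hence
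$$\nu_w:=\nu_1-\rho u^2\big(1-\mathbb E\,w(U)^2\big)<\nu_1.$$
Fix $r>0$ such that $c_1:=\sqrt{\nu_w}+u\ell r<\sqrt{\nu_1}$.

**An accurate iterate is followed by an exact one.** Let $\bar w=w(\beta^\star)$, and define
$$\mathcal K_1=\big\{h:\ \|h\|=1,\ \langle\bar w_S,h_S\rangle+\|h_N\|_1\le\ell r\sqrt d\big\}.$$
For $h\in\mathcal K_1$,
$$\langle g,h\rangle\le\big\|\big(g_S-u\bar w_S,\ (|g_N|-u)_+\big)\big\|+u\ell r\sqrt d=(c_1+o_{\mathbb P}(1))\sqrt d.$$
By (5), if $\nu>c_1^2$, then $\mathcal K_1\cap\ker X=\emptyset$ with high probability.

On this event, suppose that $\|\beta^t-\beta^\star\|\le r\sqrt d$. The weights $\omega=w(|\beta^t|)$ satisfy $\|\omega-\bar w\|\le\ell r\sqrt d$. For $h=\beta^{t+1}-\beta^\star$, optimality gives
$$0\ge\langle\omega_S,h_S\rangle+\sum_{j\in N}\omega_j|h_j|\ge\langle\bar w_S,h_S\rangle+\|h_N\|_1-\ell r\sqrt d\,\|h\|.$$
If $h$ were nonzero, $h/\|h\|$ would lie in $\mathcal K_1\cap\ker X$. Hence $\beta^{t+1}=\beta^\star$.

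**Basis pursuit is accurate slightly below its threshold.** Let
$$D=\{h:\|\beta^\star+h\|_1\le\|\beta^\star\|_1\},\qquad \mathcal K_2=\{h/\|h\|:\ h\in D,\ \|h\|=r\sqrt d\}.$$
The set $D\cap\ker X$ is convex and contains both $0$ and $\beta^1-\beta^\star$. Thus $\mathcal K_2\cap\ker X=\emptyset$ implies $\|\beta^1-\beta^\star\|<r\sqrt d$.

Set $\lambda=r/\sqrt{\nu_1}$ and, for $a\ge0$, define
$$H(z,a)=\max_{x\in\mathbb R}\Big\{zx-u(|a+x|-a)-\frac{x^2}{2\lambda}\Big\}.$$
For every $h\in D$,
$$\langle g,h\rangle\le\frac{\|h\|^2}{2\lambda}+\sum_jH(g_j,\beta_j^\star).\tag{11}$$
We have $H(z,0)=\frac\lambda2(|z|-u)_+^2$. For $a>0$, the inequality $|a+x|-a\ge x$ gives
$$0\le H(z,a)\le\max_x\Big\{(z-u)x-\frac{x^2}{2\lambda}\Big\}=\frac\lambda2(z-u)^2.$$
The last maximum is attained only at $x=\lambda(z-u)$, and $|a+x|-a>x$ for $x<-a$. The upper bound on $H$ is therefore strict when $\lambda(z-u)<-a$. With $Z$ independent of $U$, this event has positive probability at $(z,a)=(Z,U)$. Hence $\mathbb EH(Z,U)<\frac\lambda2(1+u^2)$.

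The map $a\mapsto\mathbb EH(Z,a)$ is bounded and continuous, and the summands in (11) are independent with bounded variances. Therefore
$$\frac1d\sum_jH(g_j,\beta_j^\star)\longrightarrow\frac\lambda2\,\tilde\nu\quad\text{in probability, for some }\tilde\nu<\nu_1.$$
Dividing (11) by $r\sqrt d$ gives
$$\sup_{h\in\mathcal K_2}\langle g,h\rangle\le(c_2+o_{\mathbb P}(1))\sqrt d,\qquad c_2=\frac{\nu_1+\tilde\nu}{2\sqrt{\nu_1}}<\sqrt{\nu_1}.$$
By (5), if $\nu>c_2^2$, then $\mathcal K_2\cap\ker X=\emptyset$ with high probability. Theorem 3 follows with $\nu'=\max\{c_1^2,c_2^2\}$. ∎

## F Proof of Recovery with a Decreasing Smoothing Parameter

Write $k=s_{\rm eff}$. For $C$ large enough, Lemma 1 shows that, with probability at least $1-\delta$,
$$\|h_N\|_1\ge11\sqrt k\,\|h\|\qquad\text{for all }h\in\ker X.\tag{12}$$

By the definition of $k$, the entries of $\beta^\star$ in an interval $(\theta/2,\theta]$ number at most $4k$ and sum to at most $2k\theta$. Summing over dyadic intervals gives, for every $\varepsilon>0$,
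$$\sum_{i:\,\beta_i^\star\le\varepsilon}\beta_i^\star\le4k\varepsilon,\qquad \sum_{i:\,\beta_i^\star>\varepsilon}w_\varepsilon(\beta_i^\star)^2\le4k\sum_{j\ge0}(1+2^j)^{-2}\le4k.\tag{13}$$

We prove by induction that $\|\beta^t-\beta^\star\|\le\sqrt k\,\varepsilon_t$. This holds for $t=0$, because $\|\beta^\star\|^2\le k\|\beta^\star\|_\infty^2$. Assume it at step $t$, and set
$$\omega=w_{\varepsilon_t}(|\beta^t|),\qquad \bar w=w_{\varepsilon_t}(\beta^\star),\qquad h=\beta^{t+1}-\beta^\star.$$
Since $w_{\varepsilon_t}$ is $(1/\varepsilon_t)$-Lipschitz, $\|\omega-\bar w\|\le\sqrt k$. Optimality, Cauchy–Schwarz and (13) give
$$\begin{aligned}
0&\ge\sum_j\omega_j\big(|\beta_j^\star+h_j|-\beta_j^\star\big)\\
&\ge\sum_j\bar w_j\big(|\beta_j^\star+h_j|-\beta_j^\star\big)-\sqrt k\,\|h\|\\
&\ge\|h_N\|_1-\sum_{i:\,\beta_i^\star\le\varepsilon_t}\beta_i^\star-3\sqrt k\,\|h\|.
\end{aligned}$$
With (12) and (13), this yields
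$$8\sqrt k\,\|h\|\le\sum_{i:\,\beta_i^\star\le\varepsilon_t}\beta_i^\star\le4k\varepsilon_t.$$
Thus $\|h\|\le\sqrt k\,\varepsilon_{t+1}$, which completes the induction. Once $\varepsilon_t<\beta_{\min}$, the middle sum vanishes and $\beta^{t+1}=\beta^\star$. This proves Theorem 4. ∎
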